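# Faster Deterministic Weighted $L_\infty$ Isotonic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We give deterministic algorithms for weighted $L_\infty$ isotonic regression on a connected directed acyclic graph (DAG) with $n$ vertices and $m$ edges. For arbitrary real data, with unit-cost arithmetic, the worst-case time is $O(\min\{m\sqrt{\log n},\; m+n\log n\})$, which is linear when $m=\Omega(n\log n)$. If the values and weights are integers bounded by a fixed polynomial in $n$, the time is $\Theta(m)$ on every DAG. The best previous deterministic bound for general DAGs was $O(m\log n)$, and linear time was known only in expectation. For real data we also give a randomized algorithm that is always correct and takes $O(m)$ time with probability at least $1-2\exp(-n^{1/4})$.

**Keywords:** isotonic regression, $L_\infty$, minimax, directed acyclic graph, deterministic algorithm, parametric search

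## 1 Introduction

Let $G=(V,E)$ be a connected DAG with $n$ vertices and $m$ edges, and write $u\preceq v$ if there is a path, possibly of length zero, from $u$ to $v$. A function $g:V\to\mathbb R$ is *isotonic* if $u\preceq v$ implies $g(u)\le g(v)$. Each vertex has a value $f(v)$ and a nonnegative weight $w(v)$. An *$L_\infty$ isotonic regression* is an isotonic $g$ for which

$$\max_{v\in V}\; w(v)\,|f(v)-g(v)|$$

is as small as possible. We denote the minimum by $\epsilon^*$. Several functions may attain it. Following Stout [15], the pointwise smallest and largest are called Min and Max, and their average is called Avg.

One pass through $G$ decides whether a given error is attainable, and Min and Max are easy to construct once $\epsilon^*$ is known. The difficulty is finding $\epsilon^*$. The main theorem of [15] does this with $O(\log n)$ passes, in $O(m\log n)$ time. We lower the deterministic bound to $O(\min\{m\sqrt{\log n},\,m+n\log n\})$ for real data, and to $O(m)$ for polynomially bounded integer data. The underlying idea is that a suitably ordered pass need not start over when the error being tried proves too small.

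Section 2 reviews earlier work and fixes notation. Section 3 states the main theorem and gives the $O(m+n\log n)$ algorithm, which does not use parametric search. Section 4 gives the $O(m\sqrt{\log n})$ algorithm and Section 5 treats integer data. Section 6 adds random sampling, and Section 7 describes what remains open.

## 2 Background

Kaufman and Tamir [10] solved the problem in $O(m\log n+n\log^2 n)$ time by parametric search. Stout [15] obtained $O(m\log n)$ by speeding up their feasibility test. Kyng, Rao and Sachdeva [11] gave a randomized algorithm taking $O(m)$ expected time. Deterministic linear time was achieved for linear orders, trees and grids of fixed dimension in [14], using hierarchical representations specific to those orders. To our knowledge, $O(m\log n)$ has remained the best deterministic bound for arbitrary DAGs. It is also the bound given by numerical bisection when the data are polynomially bounded integers.

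Since components can be treated separately, we assume that $G$ is connected, so $m\ge n-1$. Arithmetic operations and comparisons on real data take unit time. For integer data we use only words of $O(\log n)$ bits, with multiplication and integer division.

### 2.1 Windows and Tests

Assume for now that all weights are positive, and define

$$s(v)=\frac1{w(v)},\qquad a_v(\epsilon)=f(v)-\epsilon\, s(v),\qquad b_v(\epsilon)=f(v)+\epsilon\, s(v),\qquad e(u,v)=\frac{f(u)-f(v)}{s(u)+s(v)}.$$

The window $[a_v(\epsilon),b_v(\epsilon)]$ consists of the regression values having error at most $\epsilon$ at $v$. Note that

$$a_u(\epsilon)-b_v(\epsilon)=\bigl(s(u)+s(v)\bigr)\bigl(e(u,v)-\epsilon\bigr). \tag{1}$$

For $P,Q\subseteq V$, let

$$\operatorname{opt}(P,Q)=\max\bigl(\{0\}\cup\{e(u,v):u\in P,\ v\in Q,\ u\preceq v\}\bigr).$$

The smallest isotonic function lying on or above the lower ends of the windows is $x\mapsto\max_{u\preceq x}a_u(\epsilon)$. By (1), it stays within the windows iff $\epsilon\ge\operatorname{opt}(V,V)$. Thus, as in [10, 15],

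$$\epsilon^*=\operatorname{opt}(V,V),\qquad \mathrm{Min}(x)=\max_{u\preceq x}a_u(\epsilon^*),\qquad \mathrm{Max}(x)=\min_{v\succeq x}b_v(\epsilon^*).$$

Given $\epsilon^*$, these take $O(m)$ time to evaluate. Vertices of weight zero are handled by leaving them out of $P$ and $Q$. The formulas for Min and Max may then have infinite values, and clipping them to $[\min f,\max f]$ gives regressions.

A *test* at $\theta\ge0$ computes $\max\{a_u(\theta):u\in P,\ u\preceq x\}$ for all $x$ in topological order. In $O(m)$ time it finds every $v\in Q$ with $\operatorname{opt}(P,\{v\})>\theta$, and so decides whether $\operatorname{opt}(P,Q)\le\theta$. For $\theta<0$ the answer is always no.

Reversing all edges and negating $f$ interchanges the roles of $P$ and $Q$. Any procedure for one of these sets therefore applies to the other.

### 2.2 Ordering the Windows

Let $<_\epsilon$ order the vertices by increasing $b_v(\epsilon)$. Among tied vertices those with larger $s$ come first, and remaining ties are broken by vertex number. If $s(v)=s(v')$, the order of $v$ and $v'$ does not depend on $\epsilon$. If $s(v)>s(v')$, then

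$$v<_\epsilon v'\iff \epsilon\le\frac{f(v')-f(v)}{s(v)-s(v')}.$$

We call the right-hand quotient the *crossing value* of the pair. In particular, two vertices change order at most once as $\epsilon$ increases.

Let $\lambda=\operatorname{opt}(P,Q)$. A vertex $u\in P$ is *critical* if $e(u,v')=\lambda$ for some $v'\in Q$ with $u\preceq v'$. A critical vertex exists whenever $\lambda>0$.

*Observation:* If $u$ is critical and $v$ is the $<_\lambda$-first vertex of $Q$ with $u\preceq v$, then $e(u,v)=\lambda$.

Indeed, $a_u(\lambda)=b_{v'}(\lambda)\ge b_v(\lambda)$, so (1) gives $e(u,v)\ge\lambda$.

## 3 Isotonic Regression for Arbitrary Partial Orders

**Theorem 1** *Let $(f,w)$ be weighted data on a connected DAG with $n$ vertices and $m$ edges. An $L_\infty$ isotonic regression can be computed deterministically in*

- *a) $O(m+n\log n)$ time, for arbitrary real data;*
- *b) $O(m\sqrt{\log n})$ time, for arbitrary real data;*
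- *c) $\Theta(m)$ time, if all values and weights are integers of absolute value at most $n^c$ for a constant $c$.*

*For positive weights, Min, Max and Avg can all be computed within these bounds.*

It suffices to find $\epsilon^*$. Part a) is proved in this section, b) in Section 4, and c) in Section 5.

Our algorithms delete vertices, and a vertex is deleted only after all of its predecessors have been. A *search* has an undeleted *target* $v$. It repeatedly *offers* an undeleted vertex $u\preceq v$ that has no undeleted in-neighbor. The offer stands until the caller either deletes $u$ or *interrupts* the search, which abandons it. A search that is not interrupted ends when $v$ is deleted. Only one search is in progress at a time.

Depth-first search suffices if there are no interruptions. Otherwise it might traverse the same long path many times. The following lemma, proved in Section 3.1, avoids this.

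**Lemma 2** *A sequence of searches with at most $r$ interruptions can be carried out in total time (i) $O(m+r^2)$, or (ii) $O(m+(n+r)\log n)$.*

The *leader at $\epsilon$* is the $<_\epsilon$-first undeleted vertex of $Q$. Algorithm A always searches from the leader.

```
ε = 0
while Q has an undeleted vertex
    v = the leader at ε
    if no search with target v is in progress then
        interrupt the current search, if any, and start one with target v
    u = the vertex offered
    if u ∈ P and e(u,v) > ε then ε = e(u,v)
    else delete u
return ε
```

Algorithm A: Computing $\operatorname{opt}(P,Q)$ in one sweep

**Proposition 3** *Algorithm A returns $\operatorname{opt}(P,Q)$. It can be implemented in $O(m+n\log n)$ time, and also in $O(m+|Q|^2)$ time.*

*Proof:* Every offered vertex satisfies $u\preceq v$, so $\epsilon\le\operatorname{opt}(P,Q)$ throughout. When a vertex $u\in P$ is about to be deleted, every $v'\in Q$ with $u\preceq v'$ is still present. Since $v$ is the leader, $a_u(\epsilon)\le b_v(\epsilon)\le b_{v'}(\epsilon)$. Hence at that moment

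$$e(u,v')\le\epsilon\quad\text{for all } v'\in Q \text{ with } u\preceq v'. \tag{2}$$

At termination, $Q$ and all its predecessors have been deleted. As $\epsilon$ never decreases, the value returned is correct.

Let $k=|Q|$, and list the successive leaders, suppressing immediate repetitions. The list has no subsequence $v,v',v,v'$ with $v\ne v'$. Otherwise both vertices would be present at the first three of these times, and their order would have changed twice. The list is therefore a Davenport–Schinzel sequence of order 2, and has length at most $2k-1$ [6]. So there are $O(k)$ interruptions. Each increase of $\epsilon$ either changes the leader or is followed by the deletion of $u$, so there are $O(n)$ iterations.

The leader corresponds to an extreme point, in direction $-(\epsilon,1)$, of the points $(s(v),f(v))$ for undeleted $v\in Q$. Brodal and Jacob [2] maintain $k$ planar points with $O(\log k)$ amortized time per insertion or deletion, and $O(\log k)$ time per query for an extreme point or a neighboring hull vertex. Neighbor queries resolve ties, and coincident points share a list. With Lemma 2(ii), this gives the first bound.

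For the second bound, find the leader by inspecting all of $Q$. At the same time find its smallest crossing value $\tau$ with an undeleted vertex of $Q$ having smaller $s$. These need to be recomputed only when a vertex of $Q$ is deleted or $\epsilon$ exceeds $\tau$, and the latter changes the leader. There are thus $O(k)$ inspections taking $O(k)$ time each. Now apply Lemma 2(i). $\square$

Taking $P=Q=V$ proves Theorem 1 a).

### 3.1 Interruptible Searches

Both implementations retain paths found earlier. This idea comes from the maximum flow algorithms of Galil and Naamad [8] and Sleator and Tarjan [13]. Here only minimal vertices are ever deleted, which lets us spend constant time per edge.

*Proof of Lemma 2:* Each vertex keeps a pointer into its list of in-neighbors and advances it past deleted ones. Finding an undeleted in-neighbor then takes constant time per request, plus $O(m)$ overall.

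(i) We maintain disjoint stacks of undeleted vertices. In a stack, each vertex other than the bottom one is an in-neighbor of the vertex beneath it. Each stacked vertex records which stack contains it. The stacks persist from one search to the next.

The current search also keeps a list of *frames* $(S_1,y_1),\dots,(S_t,y_t)$. Here $y_i$ belongs to stack $S_i$, $y_1$ is the target, and $y_{i+1}$ is an in-neighbor of the top of $S_i$. The search begins with one frame, first creating a new stack for its target if the target is in none. Along the list the tops of the stacks strictly decrease in the partial order, so the stacks $S_i$ are distinct.

A step examines the top vertex $x$ of $S_t$.

- If $x$ has no undeleted in-neighbor, it is offered. If it is deleted, it is popped, and if $x=y_t$ the last frame is dropped.
- Otherwise let $y$ be an undeleted in-neighbor of $x$. If $y$ is in no stack, it is pushed onto $S_t$. If it is in a stack $S$, the frame $(S,y)$ is appended.

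Each vertex is pushed at most once, and at most $n$ frames are dropped. A stack created by a search that ends normally is empty afterwards, since its bottom vertex has been deleted. Thus at most $r+1$ stacks are nonempty at any time, and an interruption discards at most $r+1$ frames. The total number of steps is $O(n+r^2)$.

(ii) We maintain a forest on the undeleted vertices, initially without edges, in which the parent of a vertex is one of its in-neighbors. To make an offer, find the root $x$ of the target's tree. While $x$ has an undeleted in-neighbor $y$, *link* $x$ as a child of $y$ and replace $x$ by the root of the combined tree. Then offer $x$. A link lasts until the parent is deleted, so there are at most $m$ links.

Let $\operatorname{size}(z)$ be the number of vertices in the subtree of $z$, and let $\operatorname{rank}(z)=\lfloor\log_2\operatorname{size}(z)\rfloor$. Only roots are deleted, so sizes never decrease. Call an increase in rank a *promotion*. There are at most $n\log_2 n$ promotions.

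A vertex has at most one child of its own rank. The forest therefore splits into maximal paths of equal rank, which we call *runs*. A path to a root meets at most $1+\log_2 n$ runs.

Each run is a doubly linked list. Its header records its two ends, its rank, and the size of its top vertex, the one nearest the root. Each member $z$ points to the header and stores $d(z)$, which is $\operatorname{size}(z)$ minus the size of its child in the run, if it has one. The top vertex can be detached in constant time. Two adjacent runs can be concatenated in constant time plus the time to reset the header pointers in one of them.

A link of $x$ to $y$ adds $\operatorname{size}(x)$ to every size on the path from $y$ to the root. For each run on this path, entered at a vertex $z$, add $\operatorname{size}(x)$ to $d(z)$ and to the size in the header. The promoted vertices form a top segment of the run, and we detach them one at a time as single-vertex pieces. Then concatenate adjacent pieces of equal rank along the path, including the run of $x$.

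Any vertex on the path whose old rank was at most $\operatorname{rank}(x)$ is promoted. This has two consequences. First, the unpromoted vertices of a new run all come from one old run, so only promoted vertices need new header pointers. Second, the runs containing an unpromoted vertex of the path have distinct ranks, greater than $\operatorname{rank}(x)$ and at most the rank of the new root $x'$.

Apart from constant time per promotion, the link therefore takes $O(1+\operatorname{rank}(x')-\operatorname{rank}(x))$ time. Over the links made for one offer, the rank differences sum to at most $\log_2 n$. There are at most $n+r$ offers, which gives the stated bound. $\square$

## 4 Sparse DAGs

Algorithm A may in effect sort $Q$, so on a sparse DAG we first make $P$ and $Q$ smaller. To *reduce* $Q$ means to find a subset $Q'$ and a number $\beta$ such that

$$\operatorname{opt}(P,Q)=\max\{\beta,\operatorname{opt}(P,Q')\}.$$

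Reducing $P$ is defined in the same way. We need two lemmas.

**Lemma 4** *Suppose all in-degrees and out-degrees are at most 2, and let $j=O(\log n)$ be a positive integer. Then $Q$ can be reduced to at most $4n/j$ vertices in $O(jn)$ time.*

**Lemma 5** *If $|P|,|Q|\le k$, then $\operatorname{opt}(P,Q)$ can be computed in $O(k\log k+m\log\log m)$ time.*

*Proof of Theorem 1 b):* Replace each vertex $x$ by a directed path consisting of one new vertex for each incoming edge, then $x$, then one new vertex for each outgoing edge. Each original edge now joins its two new vertices. The resulting DAG has $n+2m$ vertices, all in-degrees and out-degrees are at most 2, and the order on $V$ is unchanged. The new vertices carry no data.

Start with $P=Q=V$ and let $j=\lceil\sqrt{\log n}\,\rceil$. Apply Lemma 4 to $Q$ and, by symmetry, to $P$. This takes $O(m\sqrt{\log n})$ time and leaves sets of size $k=O(m/\sqrt{\log n})$. Since $\log m=O(\log n)$, Lemma 5 finishes in $O(m\sqrt{\log n})$ time. $\square$

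### 4.1 Short Paths

We propagate the vertices of $Q$ backward for $j$ steps and keep mainly those that prevail at many vertices. This follows the pivot selection in the shortest path algorithm of Duan, Mao, Mao, Shu and Yin [7]. Our comparisons depend on the unknown optimum, and we schedule them with Cole's weighting method [4].

*Proof of Lemma 4:* Let $\lambda=\operatorname{opt}(P,Q)$. For $0\le i\le j$, let $\ell_i(x)$ be the $<_\lambda$-first vertex of $Q$ reachable from $x$ by at most $i$ edges. If there is none, let it be a dummy that follows all vertices. The entries $\ell_0(x)$ are known. For $i\ge1$, $\ell_i(x)$ is the first of its *inputs* $\ell_{i-1}(y)$, where $y$ ranges over $x$ and its out-neighbors.

An entry has at most three inputs and is an input of at most three entries. It is determined by three pairwise comparisons, adding trivial ones if necessary. Each comparison is decided by whether $\lambda$ is at most its crossing value. A comparison that does not depend on $\lambda$ is assigned crossing value 0.

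The comparisons for an entry become *open* when all its inputs are known. The entry becomes known when all three have been *closed*. Give each open comparison for an entry $\ell_i(x)$ weight $18^{-i}$, and let $W$ be the total open weight. Initially $W\le n$.

In one iteration, find a weighted median $\theta$ of the open crossing values and test whether $\lambda\le\theta$. If so, close the open comparisons with crossing value at least $\theta$. If not, close those with crossing value at most $\theta$. In either case their outcomes are determined, and their total weight is at least $W/2$.

Closing a comparison of weight $18^{-i}$ completes at most one entry. That opens at most nine comparisons, of total weight at most $18^{-i}/2$. Hence an iteration multiplies $W$ by at most $3/4$.

For each $x$, at most one entry $\ell_i(x)$ has open comparisons, because $\ell_{i-1}(x)$ is an input of $\ell_i(x)$. With linear-time selection [1], an iteration therefore takes $O(n)$ time. We stop after $O(j)$ iterations, when $W\le 18^{-j}n/j$.

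Call $\ell_j(x)$ the *label* of $x$, and let $U$ be the set of vertices whose labels are still unknown. Following unknown inputs back from such a label leads to an entry with an open comparison. An entry at level $i$ can be reached in this way from at most $3^{j-i}\le18^{j-i}$ labels. Thus $|U|\le18^jW\le n/j$.

Let $Q'$ consist of the vertices $v\in Q$ satisfying at least one of the following:

1. $v\in U$;
2. $v$ is the known label of an out-neighbor of a vertex in $U$;
3. $v$ is the known label of more than $j$ vertices.

Then $|Q'|\le n/j+2n/j+n/j$. Let $\beta$ be the maximum of 0 and the values $e(u,\ell_j(u))$, over $u\in P\setminus U$ whose label is not the dummy. Both $\beta$ and $\operatorname{opt}(P,Q')$ are at most $\lambda$, so we may assume $\lambda>0$.

Take a critical vertex $u$, and let $v$ be as in the Observation, so that $e(u,v)=\lambda$. If $v\in Q'$, then $\operatorname{opt}(P,Q')=\lambda$. Otherwise take a path $u=x_p\to\dots\to x_0=v$. By the choice of $v$, we have $\ell_j(x_i)=v$ for all $i\le\min\{p,j\}$. Since conditions 1 and 2 fail, induction on $i$ shows that none of these $x_i$ is in $U$. Since condition 3 fails, $p<j$. So $u$ has the known label $v$, and $\beta=\lambda$. $\square$

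### 4.2 Few Data Vertices

Lemma 5 follows from repeated use of the next result. Here $k_0\ge16$ is a sufficiently large absolute constant.

**Lemma 6** *Suppose $|P|,|Q|\le k$, where $k\ge k_0$, and let $2\le\rho\le k^{1/4}$. Then $P$ can be reduced to at most $k/\rho$ vertices in $O(m+\rho k\log k)$ time.*

*Proof of Lemma 5:* We may assume $k\le n$. While $k\ge k_0$, set

$$z=\frac{m}{k\log k},\qquad \rho=\max\bigl\{2,\min\{z,k^{1/4}\}\bigr\},$$

apply Lemma 6 to $P$ and then to $Q$, and replace $k$ by $k/\rho$.

A round with $z<2$ takes $O(k\log k)$ time and halves $k$, so these times are bounded by a geometric series. Every other round takes $O(m)$ time, and either at least squares $z$ or replaces $k$ by $k^{3/4}$. Since $z$ only increases and never exceeds $m$, there are $O(\log\log m)$ such rounds. Once $k<k_0$, one traversal from each remaining vertex of $P$ completes the computation. $\square$

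To prove Lemma 6 we sort $Q$ by parametric search, but answer each of its questions by performing only a small part of a sweep. Some answers will be wrong and must later be withdrawn. The idea of sharing one binary search among many items is taken from Gao, Guibas, Kirkpatrick, Laaser and Saxe [9], who find the maximum of $N$ numbers from a finite universe $\mathcal U$ with $O(N+\log|\mathcal U|)$ questions about individual numbers.

*Proof of Lemma 6:* Let $\lambda=\operatorname{opt}(P,Q)$ and $\Lambda=(\max f-\min f)\max w$, so that $0\le\lambda\le\Lambda$.

*The sorter.* Cole's parallel merge sort [5] sorts $k$ items in $O(\log k)$ rounds of $O(k)$ work. Apply it to $Q$ with the order $<_\lambda$. As in Megiddo's method [12], resolve the comparisons of each round by repeatedly asking "is $\lambda\le\theta$?", where $\theta$ is the median of the unresolved crossing values. This gives a sequential procedure, the *sorter*, which takes $O(k\log k)$ time and asks $O(\log^2k)$ questions.

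The sorter does not ask a question whose answer follows from earlier answers and $0\le\lambda\le\Lambda$. Every sequence of answers is then consistent with some value of $\lambda$, so these bounds hold even when answers are false.

Let $L=\lceil k^{1/4}\rceil$. Divide an execution of the sorter into *stages*, starting a new one before each question and after every $\Theta((k\log k)/L)$ steps. With a suitable constant, and $k\ge k_0$, there are at most $L$ stages. By recording the memory contents that a stage overwrites, we can undo it in time proportional to its length.

*Probes.* Let $q=\lfloor k/(\rho L)\rfloor\ge1$. The operation probe($\theta$) runs the loop of Algorithm A on the undeleted vertices, with $\epsilon$ held at $\theta$. It *fails* if Algorithm A would increase $\epsilon$. It *succeeds* once it has deleted $q$ vertices of $P$, or when all of $Q$ has been deleted. Either way it then stops, interrupting any search in progress. The vertices of $P$ deleted by a successful probe form its *block*. Deletions are never undone.

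Failure of probe($\theta$) implies $\lambda>\theta$. On the other hand, (2) holds for each deletion regardless of which values of $\epsilon$ were used earlier. So if probe($\theta$) deletes a critical vertex, then $\lambda\le\theta$. In particular, a failed probe deletes no critical vertex.

Algorithm B keeps the executed stages of the sorter on a stack, initially empty.

```
while Q has an undeleted vertex
    h = the smallest θ answered "yes" by a stage on the stack (Λ if none)
    if the next stage asks about some θ and probe(θ) succeeds then
        execute the stage with answer "yes"; push it, with the block
    else if probe(h) fails then
        pop the top stage, undo it, and discard its blocks
    else if the sorter has not finished then
        execute the next stage, answering "no" if it asks; push it, with the block
    else
        attach the block to the top stage as an extra block
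```

Algorithm B: Sorting with provisional answers

Since probe($\Lambda$) cannot fail, an empty stack is never popped.

At the end, let $P'$ be the union of the blocks on the stack, excluding extra blocks. Then $|P'|\le Lq\le k/\rho$. If the sorter is unfinished, set $\beta=0$. If it has finished, use one pass in reverse topological order to find, for each $u\in P$, the first vertex $\mu(u)\succeq u$ in the sorter's output, if there is one. Let $\beta$ be the maximum of 0 and the values $e(u,\mu(u))$.

*Correctness.* Both $\beta$ and $\operatorname{opt}(P',Q)$ are at most $\lambda$, so assume $\lambda>0$ and let $u$ be critical. Since $u$ precedes or equals a vertex of $Q$, it was deleted, necessarily by a successful probe.

Every block of a stage was produced by a probe at the value that $h$ has when this stage is on top. The stage is popped only when $\lambda$ exceeds that value. Thus no discarded block contains $u$, and $u$ lies in a block on the final stack.

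If this is not an extra block, then $u\in P'$ and $\operatorname{opt}(P',Q)=\lambda$. If it is an extra block, its stage is one at which the sorter finished, and so is the top stage. Hence $\lambda\le h$ for the final stack, and every "yes" on the stack is true. Every "no" is also true, since it followed a failed probe. The sorter's output is therefore the order $<_\lambda$, and the Observation gives $\beta=\lambda$.

*Time.* At most $k/q+1=O(\rho L)$ probes succeed. Each iteration makes at most two probes, and contains either a successful probe or a pop. Pops do not outnumber pushes, so there are $O(\rho L)$ iterations. Executing and undoing stages thus takes $O(\rho k\log k)$ time.

There are $O(\rho L)=O(\sqrt k)$ interruptions, so the searches take $O(m+k)$ time by Lemma 2(i). A leader has to be found only at the start of a probe or after the previous leader is deleted. The structure of [2] permits queries in arbitrary directions, so these queries and all updates take $O(k\log k)$ time. $\square$

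## 5 Integer Data

For polynomially bounded integers, rounding allows the leaders to be found by radix sort. One sweep then determines $\Omega(\log n)$ bits of $\epsilon^*$, where a test determines only one.

*Proof of Theorem 1 c):* We may assume that $c$ is a positive integer and $n$ is large. Let $K=n^c$. Call 0 and the positive values $e(u,v)$ with $u\preceq v$ *candidates*. They are fractions in $[0,K^2]$ with denominators at most $2K$, so distinct candidates differ by at least $1/(4K^2)$. The largest candidate is $\epsilon^*$.

Let $R$ be the power of two with $n^{1/5}\le R<2n^{1/5}$, and let $\gamma=1+1/R$. Let $\Gamma$ be the set of numbers in $[1/(32K^2),\,2K^2]$ of the form $i2^p$, where $i$ and $p$ are integers and $R\le i<2R$. Consecutive elements of $\Gamma$ have ratio at most $\gamma$, and $D=|\Gamma|=\Theta(R\log n)$. Round each $s(v)$ up to the nearest element $\tilde s(v)$ of $\Gamma$, so that $s(v)\le\tilde s(v)\le\gamma s(v)$.

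*One sweep.* Given a candidate $\eta$, we find a better one. For $\Delta\in\Gamma$, define $\operatorname{key}(v)=b_v(\eta)+\Delta\tilde s(v)$. Then

$$b_v(\eta+\Delta)\le\operatorname{key}(v)\le b_v(\eta+\gamma\Delta). \tag{3}$$

Start with all vertices undeleted and $\Delta=\min\Gamma$. Proceed as in Algorithm A, but take the leader $v$ to be the undeleted vertex of smallest key, with ties broken by vertex number. If the offered vertex $u$ satisfies $a_u(\eta+\Delta)\le\operatorname{key}(v)$, delete it. Otherwise set $\eta'=e(u,v)$, interrupt the search, and advance $\Delta$ to the next element of $\Gamma$.

Just before an advance, (1) and (3) give $\eta'>\eta+\Delta$. In particular $\Delta<K^2$, so the next element exists. When $u$ is deleted, every $v'\succeq u$ satisfies

$$a_u(\eta+\gamma\Delta)\le a_u(\eta+\Delta)\le\operatorname{key}(v)\le\operatorname{key}(v')\le b_{v'}(\eta+\gamma\Delta).$$

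Hence $\epsilon^*\le\eta+\gamma\Delta$ for the final value of $\Delta$.

If $\Delta$ was never advanced, then $\gamma\Delta<1/(4K^2)$, so $\epsilon^*=\eta$. Otherwise the final values satisfy $\eta'-\eta>\Delta/\gamma\ge(\epsilon^*-\eta)/\gamma^2$, and so

$$\epsilon^*-\eta'\le(1-\gamma^{-2})(\epsilon^*-\eta)\le\frac2R(\epsilon^*-\eta).$$

Starting from $\eta=0$, after $O(c)$ sweeps the gap is less than $1/(4K^2)$, and therefore zero.

*Time for one sweep.* There are at most $D$ interruptions, so by Lemma 2(i) the searches take $O(m+D^2)=O(m)$ time. It remains to supply the leaders.

All numbers involved are fractions whose numerators and denominators have $O(\log n)$ bits. Multiplying by the square of a bound on the denominators and rounding down turns them into $O(\log n)$-bit integers in the same order. Any $N$ of them can thus be radix sorted in $O(N+\sqrt n)$ time. In particular, $\tilde s$ can be computed in $O(n)$ time by sorting the values $s(v)$ and merging them with $\Gamma$.

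Group the vertices into at most $D$ *classes* according to $\tilde s$, and sort each class by $b_v(\eta)$ and vertex number. One radix sort does this for all classes. Within a class this is the key order for every $\Delta$. Cut the classes into *chunks* of $\lceil\sqrt n\,\rceil$ consecutive vertices, the last chunk of each class possibly being shorter. There are at most $\sqrt n+D$ chunks.

Leaders are supplied in batches. To form a batch, sort the nonempty chunks by the current keys of their first vertices. Select the first $2D$ chunks, or all of them if there are fewer, and radix sort their vertices by key. Go through these vertices in order. An undeleted vertex, when reached, is the leader, and we search from it. A vertex is removed from its chunk when it has been reached and is deleted. The batch ends when $\Delta$ changes, when its vertices are exhausted, or when the next vertex would come after the first vertex of an unselected chunk.

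Consider a batch that is not the last and is not ended by a change of $\Delta$. It empties every selected chunk except possibly the last selected one in each class, and so empties at least $D$ chunks. The number of batches is therefore $O(\sqrt n/D+D)$. Each takes $O(D\sqrt n)$ time apart from the searches. The total is $O(n+D^2\sqrt n)=O(n)$. $\square$

## 6 Random Sampling

The second bound in Proposition 3, combined with sampling in the manner of Clarkson [3], strengthens the expected linear time of [11] to linear time with very high probability.

**Corollary 7** *For arbitrary real weighted data on a connected DAG, there is a randomized algorithm that always returns an $L_\infty$ isotonic regression and takes $O(m)$ time with probability at least $1-2\exp(-n^{1/4})$.*

*Proof:* Let $k=\lceil\sqrt n\,\rceil$ and start with $Q=V$. Do the following twice, stopping early if $Q$ becomes empty. Form $S$ by $k$ independent uniform draws from $Q$. Compute $\theta=\operatorname{opt}(V,S)$ in $O(m+k^2)=O(m)$ time. Then use a test to retain in $Q$ only those $v$ with $\operatorname{opt}(V,\{v\})>\theta$.

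More than $|Q|n^{-1/4}$ vertices survive a round only if $S$ misses the $\lceil|Q|n^{-1/4}\rceil$ vertices of $Q$ with the largest values of $\operatorname{opt}(V,\{v\})$. This has probability at most $(1-n^{-1/4})^k\le\exp(-n^{1/4})$.

So with the stated probability, $|Q|\le k$ at the end. In that case $\epsilon^*=\max\{\theta,\operatorname{opt}(V,Q)\}$ is found by one more use of Proposition 3. Otherwise use Theorem 1. $\square$

## 7 Final Comments

Theorem 1 improves the $O(m\log n)$ bound of [15] by a factor of $\Omega(\sqrt{\log n})$ at every edge density. It is optimal for real data when $m=\Omega(n\log n)$, and for polynomially bounded integer data at all densities. The manuscript version of [15] asks for an $O(m\log n)$ algorithm for arbitrary DAGs that avoids parametric search. Randomized ones appear in [11, 15], and Algorithm A is a deterministic one.

We have not obtained deterministic linear time for real data on sparse DAGs. The factor $\sqrt{\log n}$ comes from balancing the $O(jm)$ time of Lemma 4 against the time to sort the $O(m/j)$ vertices that remain. By Lemma 5, a method of reducing $Q$ to $O(m/\log n)$ vertices in $O(m\log\log n)$ time would give that bound for the whole problem.
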